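\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{remarks}[definition]{Remarks}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent\bf Proof. \rm}{\hfill $\blacksquare$\par\medskip}

\newcommand{\lfi}{{\bf LFI}}
\newcommand{\lfis}{{\bf LFI}s}
\newcommand{\rcbr}{{\bf RCbr}}
\newcommand{\rcie}{{\bf RCie}}
\newcommand{\cons}{{\circ}}
\newcommand{\sneg}{{\sim}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Sf}{\mathcal S}
\newcommand{\Fm}{\mathfrak{Fm}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

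\title{Iterated Paraconsistent Belief Revision: Epistemic Entrenchment from the Consistency Operator Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Paraconsistent Belief Revision, a sentence $\alpha$ is strongly accepted when both $\alpha$ and its consistency $\cons\alpha$ are believed. We show that, over the self-extensional logic \rcbr\ of Coniglio, Figallo and Testa, this attitude can take the place of an extra-logical entrenchment ordering. Repeatedly keeping only the consequences of what is strongly accepted ranks all sentences, and yields a single parameter-free AGM revision on belief sets. We determine exactly how its iterations can act on the classical fragment of the language. With finitely many variables, revision by $\alpha$ realizes precisely the belief policies obeying four postulates in the style of Lehmann. With finitely or denumerably many variables, consider the syntax-independent policies for changing well-founded entrenchments by contingent inputs. Revision by $\alpha\land\cons\alpha$ realizes precisely the successful and idempotent ones, and a fixed two-step revision concerning $\cons\alpha$ realizes all of them. In each case only the initial belief set is chosen, and no new variables are used. Finally, in a non-trivial belief set reached from a finite base by finitely many changes, every non-theorem has finite rank. With denumerably many variables, entailment after such a sequence of changes is $\Delta^p_2$-complete.
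\end{abstract}

\section{Introduction}

The \emph{Logics of Formal Inconsistency} (\lfis) are paraconsistent logics in which the consistency of a sentence $\alpha$ is expressed by another sentence, $\cons\alpha$ \cite{ccm}. A theory in such a logic can say which of its own claims are safe from contradiction. Since $\cons$ can be nested, it can also say how safe those guarantees are.

Testa, Coniglio and Ribeiro \cite{tcr} adapted the AGM theory of belief change \cite{agm} to \lfis\ in two ways. Their system AGMp keeps the usual contraction. In their system AGM$\circ$, a \emph{strongly accepted} sentence $\alpha$, one believed together with $\cons\alpha$, cannot be contracted until $\cons\alpha$ has been given up. Coniglio, Figallo and Testa \cite{cft} then introduced \rcbr, an \lfi\ with the replacement property, in order to connect strong acceptance with \emph{epistemic entrenchment} \cite{gm}. They showed that $\cons\cons\alpha$ does not follow from $\alpha\land\cons\alpha$ in \rcbr, so a guarantee need not itself be guaranteed. They also suggested that accepting the consistency of a sentence might model a change in the strength of a belief.

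In that work, as in classical AGM, the entrenchment is supplied from outside the logic. This has a familiar cost: a revision consumes a belief set and an ordering, but returns only a belief set, and so it cannot be repeated. The usual remedy is to replace belief sets by richer \emph{epistemic states} and to choose a rule for updating them \cite{spohn,dp}. Many competing rules have been proposed \cite{nayak,boutilier,lehmann,bm,kpp}. There is also a more specific difficulty. The postulates of \cite{cft} place every consistent sentence at the top of the ordering, and they cannot be met over a non-trivial belief set (Remark~\ref{empty}).

This paper shows that a belief set of \rcbr\ can carry both the ordering and the rule for updating it. We rank a sentence by the number of rounds needed to lose it, when each round must keep whatever is strongly accepted. This defines one AGM revision $*$, with no parameters (Section~\ref{sec:rank}). Our main results characterize what its iterations can do on the classical, or \emph{factual}, sentences, as the initial belief set varies.
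\begin{itemize}
\item With finitely many variables, revision by $\alpha$ realizes exactly the belief policies satisfying four simple postulates. The same class arises from the paraconsistent Levi identity, for agents who always regard factual sentences as consistent (Theorem~\ref{main1}).
\item Among the syntax-independent policies for changing well-founded entrenchments by contingent inputs, revision by $\alpha\land\cons\alpha$ realizes exactly the successful and idempotent ones. Natural, lexicographic and restrained revision on a finite language are thus one operation, started from different belief sets. Revision by $\neg\cons\alpha$ followed by revision by $\cons\alpha\land\cons\cons\alpha$ realizes all these policies, with neither condition required (Theorem~\ref{main2}).
\end{itemize}
Both theorems rest on a construction of algebraic models in which the rounds of retraction are prescribed in advance (Section~\ref{sec:models}). In Section~\ref{sec:finite} we show that the operations can be computed from a finite base in polynomial time with an NP oracle.

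Some ingredients are well known. Revising by weakening a theory until it admits the input goes back to Dalal \cite{dalal}, and was studied abstractly by Aiguier, Atif, Bloch and Hudelot \cite{aabh}, for whom the weakening is a parameter. Ordinal degrees of belief are due to Spohn \cite{spohn}, and extracting a least ranking by iteration is the idea of Pearl's System Z \cite{pearl}. Possibilistic logic represents entrenchment by weights attached to formulas \cite{dubois}, and has recently been combined with an \lfi\ \cite{jb}. What is new here, to our knowledge, is that the weakening is fixed by the connective $\cons$, together with the representation theorems for its iterations.

\section{Formal Background}

Let $V$ be a non-empty set of variables, finite or denumerable, and let $\Fm$ be the set of formulas over $V$ in the signature $\{\land,\lor,\to,\neg,\cons\}$. The logic \rcbr\ extends classical positive logic by the axioms
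$$\alpha\lor\neg\alpha,\qquad \cons\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad \cons\alpha\lor(\alpha\land\neg\alpha),\qquad \alpha\leftrightarrow\neg\neg\alpha,$$
and by rules stating that $\neg$ and $\cons$ preserve provable equivalence, written $\equiv$. We have $\alpha\in Cn(\Gamma)$ when $\alpha$ is a theorem or is provably implied by a finite conjunction of members of $\Gamma$. The logic \rcie\ is the extension of \rcbr\ by $\cons\cons\alpha$.

\begin{definition}
A {\em BALFI} (for \rcbr) is a Boolean algebra, with operations $\sqcap,\sqcup,-,0,1$, expanded by unary operations $\neg$ and $\cons$ such that
$$x\sqcup\neg x=1,\qquad \neg\neg x=x,\qquad \cons x=-(x\sqcap\neg x).$$
\end{definition}

\begin{theorem}[{\cite[Section~3]{cft}, following \cite{ccf}}]\label{compl}
A formula is a theorem of \rcbr\ iff it takes the value $1$ under every homomorphism from $\Fm$ to a BALFI.
\end{theorem}

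In every BALFI $\neg0=1$, and so $\neg1=0$. Fix $p\in V$ and put
$$\bot:=\neg(p\to p),\qquad \sneg\alpha:=\alpha\to\bot,\qquad \Box\alpha:=\sneg\neg\alpha.$$
Then $\sneg$ is a classical negation, and $\Box\alpha\equiv\alpha\land\cons\alpha$. Despite the notation, $\Box$ is not assumed to be monotonic.

A \emph{belief set} is a set $K=Cn(K)$, and it is \emph{trivial} if $K=\Fm$. We write $K+\alpha$ for $Cn(K\cup\{\alpha\})$. A sentence $\alpha$ is \emph{strongly accepted} in $K$ if $\Box\alpha\in K$. A sentence is \emph{factual} if it is built from variables and $\bot$ by $\land,\lor,\to$. The two-element BALFI shows that the factual theorems are just the classical tautologies. A factual sentence is \emph{contingent} if it is satisfiable and not a tautology.

Following G\"ardenfors and Makinson \cite{gm}, an \emph{entrenchment} for $K$ is a relation $\leq$ on sentences satisfying:
\begin{description}\setlength\itemsep{0em}
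\item[(transitivity)] If $\alpha\leq\beta$ and $\beta\leq\gamma$, then $\alpha\leq\gamma$.
\item[(dominance)] If $\beta\in Cn(\{\alpha\})$, then $\alpha\leq\beta$.
\item[(conjunctiveness)] $\alpha\leq\alpha\land\beta$ or $\beta\leq\alpha\land\beta$.
\item[(minimality)] If $K$ is non-trivial, then $\alpha\notin K$ iff $\alpha\leq\beta$ for all $\beta$.
\item[(maximality)] If $\beta\leq\alpha$ for all $\beta$, then $\alpha$ is a theorem.
\end{description}
Such a relation is a total preorder. They proved that, over a compact supraclassical logic with the deduction theorem, the condition
$$(G\div)\qquad \beta\in K\div\alpha\ \mbox{ iff }\ \beta\in K \mbox{ and either $\alpha<\alpha\lor\beta$ or $\alpha$ is a theorem}$$
defines a contraction satisfying all eight AGM postulates. The Levi identity $(K\div\sneg\alpha)+\alpha$ then gives a revision satisfying all eight AGM postulates. This applies to \rcbr\ with $\sneg$ as negation and non-triviality as consistency.

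\begin{remark}\label{empty}
In \cite[Section~6]{cft}, dominance is strengthened by requiring $\alpha\leq\beta$ whenever $\cons\beta\in K$. For a relation on all sentences, which is what minimality calls for, this forces $K$ to be trivial. Indeed, $\cons\bot$ is a theorem, so $\sneg\bot\leq\bot$. If $K$ were non-trivial, minimality and transitivity would give $\sneg\bot\notin K$. We therefore let $\cons$ raise a belief above its guarantee, rather than to the top.
\end{remark}

\section{The intrinsic entrenchment of a belief set}\label{sec:rank}

\begin{definition}
For a belief set $K$, let $D(K):=Cn(\{\alpha:\Box\alpha\in K\})$. For countable ordinals put
$$K^0:=K,\qquad K^{\xi+1}:=D(K^\xi),\qquad K^\lambda:=\bigcap_{\xi<\lambda}K^\xi\quad(\lambda\mbox{ a limit}),$$
and close the sequence with $K^{\omega_1}:=Cn(\emptyset)$ and $K^{\omega_1+1}:=\emptyset$. The {\em rank} $\rk_K(\alpha)$ is the least $\xi$ such that $\alpha\notin K^\xi$. The {\em intrinsic entrenchment} of $K$ is given by: $\alpha\leq_K\beta$ iff $\rk_K(\alpha)\leq\rk_K(\beta)$.
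\end{definition}

The map $D$ is monotonic and $D(K)\subseteq K$, so the sequence decreases. Consider any sequence of belief sets that starts at $K$, takes intersections at limits, and keeps at each step what is then strongly accepted. By induction, its $\xi$-th term contains $K^\xi$ for every countable $\xi$. Thus a countable rank is the earliest stage at which such a process can lose the sentence.

\begin{definition}
The {\em intrinsic revision} and {\em contraction} are
$$K*\alpha:=K^{\rk_K(\sneg\alpha)}+\alpha,\qquad K\div\alpha:=K\cap(K*\sneg\alpha).$$
\end{definition}

\begin{proposition}\label{agm}
Let $K$ be a belief set.\\
(1) $\leq_K$ is an entrenchment for $K$, and $\div$ is obtained from it by $(G\div)$. Both $\div$ and $*$ satisfy all the AGM postulates.\\
(2) If $\alpha$ is strongly accepted in $K$ and $\rk_K(\cons\alpha)$ is countable, then $\cons\alpha<_K\alpha$.
\end{proposition}
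\begin{proof}
(1) The sets $K^\xi$ with $\xi\leq\omega_1$ form a chain of belief sets. Hence rank does not decrease along consequence, and the rank of a conjunction is the minimum of the ranks of its conjuncts. The sentences of rank $0$ are those outside $K$, and those of rank $\omega_1+1$ are the theorems. This gives the five postulates. If $\alpha$ is not a theorem, then $\beta\in K*\sneg\alpha$ iff $\alpha\lor\beta\in K^{\rk_K(\alpha)}$ iff $\alpha<_K\alpha\lor\beta$. If $\alpha$ is a theorem, then $K*\sneg\alpha=\Fm$. So $(G\div)$ holds. Finally, $(K\div\sneg\alpha)+\alpha=(K+\alpha)\cap(K*\alpha)=K*\alpha$.

(2) The ordinal $\xi=\rk_K(\alpha\land\cons\alpha)$ is countable and positive, and it is not a limit. Write $\xi=\eta+1$. Then $\Box\alpha\in K^\eta$, so $\alpha\in K^\xi$. Hence $\rk_K(\alpha)>\xi$, and therefore $\xi=\rk_K(\cons\alpha)$.
\end{proof}

The operation $*$ avoids triviality, but tolerates contradictions: $K*\alpha$ may contain $\neg\alpha$. We shall study it together with three operations defined from it.

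\begin{definition}
{\em Internal revision}, {\em bold revision} and {\em renewal} are, respectively,
$$K*_i\alpha:=(K\div\neg\alpha)+\alpha,\qquad K*_b\alpha:=K*\Box\alpha,\qquad K\odot\alpha:=(K*\neg\cons\alpha)*\Box\cons\alpha.$$
\end{definition}

Internal revision is the Levi identity for the paraconsistent negation, as in AGMp. Since $\sneg\neg\alpha$ is $\Box\alpha$, and $\alpha\in K*\Box\alpha$, we have
\begin{equation}\label{internal}
K*_i\alpha=(K+\alpha)\cap(K*\Box\alpha).
\end{equation}
Bold revision makes $\alpha$ strongly accepted. Renewal first rejects the consistency of $\alpha$ and then accepts it strongly.

\begin{remark}
The contraction $\div$ obeys the usual success postulate, and not the failure postulate of AGM$\circ$. Redefining it to return $K$ whenever $\cons\alpha\in K$ gives an extensional AGM$\circ$ contraction in the sense of \cite[Section~5]{cft}. Indeed, closure, inclusion, extensionality, vacuity and recovery are preserved, success still holds for revocable sentences, and relevance follows as shown there. All the results below concern $\div$ and $*$ as defined above.
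\end{remark}

\section{A fundamental family of models for \rcbr\ using matchings}\label{sec:models}

We now construct belief sets whose sequences $K^\xi$ are prescribed. The difficulty is the involution law: fixing $\neg a=b$ also fixes $\neg b$, and neither element can be used again. Infinite algebras are unavoidable, since no finite BALFI is paraconsistent \cite{cm}. We regard $\neg$ as a perfect matching on a countable atomless Boolean algebra, and build it in stages. The data to be realized are the following.

\begin{definition}\label{frame}
A {\em frame} consists of:
\begin{enumerate}\setlength\itemsep{0em}
\item A countable set $X$ of {\em worlds}, each labelled by a classical valuation of $V$. For factual $\alpha$, let $[\alpha]$ be the set of worlds whose labels satisfy $\alpha$. We require $[\alpha]\neq\emptyset$ whenever $\alpha$ is satisfiable.
\item A monotonic map $d:\wp(X)\to\wp(X)$ with $S\subseteq dS$. The {\em iterates} $d^\xi S$, for $\xi<\omega_1$, start with $d^0S=S$ and are formed by taking unions at limits.
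\item A countable family $\Sf$ of non-empty subsets of $X$, closed under iterates.
\item For each contingent $\alpha$, sets $t(\alpha)\subseteq[\alpha]$ and $u(\alpha)\subseteq c(\alpha):=t(\alpha)\cup(X\setminus[\alpha])$, depending only on the equivalence class of $\alpha$.
\end{enumerate}
Whenever $S\in\Sf$ and $(P,Q)$ is $([\alpha],t(\alpha))$ or $(c(\alpha),u(\alpha))$, we require:
\begin{description}\setlength\itemsep{0em}
\item[(F1)] If $S\subseteq Q$, then $dS\subseteq P$.
\item[(F2)] If $S\cap P=\emptyset$, then $dS\cap Q=\emptyset$.
\end{description}
The {\em extension} of a factual $\alpha$ is $[\alpha]$. For contingent $\alpha$, the extensions of $\Box\alpha$, $\cons\alpha$, $\Box\cons\alpha$ and $\neg\cons\alpha$ are $t(\alpha)$, $c(\alpha)$, $u(\alpha)$ and $X\setminus u(\alpha)$, respectively.
\end{definition}

Since $X$ is countable, each set has only countably many distinct iterates. So the iterates of countably many non-empty sets always form a family as in item~3.

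\begin{theorem}\label{real}
For every frame there are belief sets $K_S\subseteq\Fm$, for $S\subseteq X$, such that:\\
(1) $(K_S)^\xi=K_{d^\xi S}$ for all $S\in\Sf$ and $\xi<\omega_1$.\\
(2) If $\gamma$ has extension $E$, then $\gamma\in K_S$ iff $S\subseteq E$.\\
(3) If $\gamma$ has extension $E$, $S\in\Sf$, and $S'$ is the first iterate of $S$ that meets $E$, then $K_S*\gamma=K_{S'\cap E}$.
\end{theorem}

\begin{proof}
{\bf The Boolean algebra.} Let $\A$ be the countable field of subsets of $X$ generated by $\Sf$ and the sets $[\alpha]$, $t(\alpha)$, $u(\alpha)$. Partition the Cantor space $C$ into non-empty clopen sets $v,v_1,v_2,v_3$, and fix distinct points $z_0,z_1\in v$. Let $\B$ be the countable algebra of finite unions of rectangles $P\times w$, with $P\in\A$ and $w\subseteq C$ clopen. Let $\B_0$ be the subalgebra in which $w$ is a union of cells of the partition.

For $b\in\B$ put $b^i:=\{x:(x,z_i)\in b\}$. Say that $b$ \emph{covers} $S$ if $S\subseteq b^0\cap b^1$, and that $b$ \emph{misses} $S$ if $-b$ covers $S$. Say that $b$ is \emph{thin} if $b^0=b^1=\emptyset$. Fix complementary elements $H_0,H_1$ of the form $X\times w$ with $X\times\{z_i\}\subseteq H_i$.

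A pair $\{a,b\}$ of distinct elements is \emph{admissible} if $a\cup b=1$ and, for every $S\in\Sf$, whenever one of $a,b$ misses $S$ the other covers $dS$. We shall partition $\B$ into admissible pairs. Since the members of $\Sf$ are non-empty, a pair with union $1$ is admissible if one of its members has a thin complement. It is also admissible if neither member misses any $S\in\Sf$.

\medskip\noindent
{\bf The initial pairs.} For contingent $\alpha$, up to equivalence, put
$$\begin{array}{ll}
\hat\alpha:=[\alpha]\times C, & g_\alpha:=(t(\alpha)\times v)\cup([\alpha]\times(v_1\cup v_2)),\\[1mm]
k_\alpha:=g_\alpha\cup-\hat\alpha,\qquad & j_\alpha:=(u(\alpha)\times v)\cup([\alpha]\times v_1).
\end{array}$$
Choose clopen sets $v_1\supsetneq w_1\supsetneq w_2\supsetneq\cdots$. Put $E_0:=g_p$, and $E_n:=[p]\times w_n$ for $n\geq1$. The initial pairs are
$$\{0,1\},\qquad\{\hat\alpha,-g_\alpha\},\qquad\{k_\alpha,-j_\alpha\},\qquad\{E_n,-E_{n+1}\}\quad(n\geq0).$$
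We have $g_\alpha\subseteq\hat\alpha$, $j_\alpha\subseteq k_\alpha$ and $E_{n+1}\subseteq E_n$, so each pair has union $1$. The pairs of the second and third kinds are admissible by (F1) and (F2). The others have a member with thin complement.

No element occurs twice. To see this, write $P=[\alpha]$ and $P'=X\setminus P$. Neither set is empty, and each determines $\alpha$ up to equivalence. The elements $\hat\alpha$, $-g_\alpha$, $k_\alpha$, $-j_\alpha$, $E_0$ lie in $\B_0$, and their sections over $(v_1,v_2,v_3)$ are
$$(P,P,P),\quad(P',P',X),\quad(X,X,P'),\quad(P',X,X),\quad([p],[p],\emptyset).$$
So they differ from each other and from $0$ and $1$. The elements $E_n$ and $-E_n$, for $n\geq1$, are pairwise distinct and lie outside $\B_0$.

\medskip\noindent
{\bf Finding unmatched elements.} A \emph{thin sequence} is a sequence of thin rectangles $e_n=P\times o_n$, where $P\neq\emptyset$ and the clopen sets $o_n$ are non-empty and pairwise disjoint. Every non-zero element of $\B$ contains a thin sequence. We claim:
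\begin{quote}
$(\dagger)$ If only finitely many pairs have been added to the initial ones, then for every $b\in\B$ and every thin sequence $(e_n)$, the symmetric difference $b\sd e_n$ is unmatched for all but finitely many $n$.
\end{quote}
Indeed, the matched elements lie in the union of $\B_0$, two chains, and a finite set. If $b\sd e_n$ and $b\sd e_m$ are both in $\B_0$ and $n\neq m$, then $o_n\cup o_m$ is a union of cells. This happens for only finitely many pairs $n,m$. A chain contains at most two of the elements $b\sd e_n$. For $x\subseteq y\subseteq z$ implies that $x\sd y$ and $y\sd z$ are disjoint, whereas $e_l\cup e_m$ meets $e_m\cup e_n$. This proves $(\dagger)$. Since $-(b\sd e_n)=(-b)\sd e_n$, it applies to complements as well.

\medskip\noindent
{\bf Completing the matching.} We carry out the following countably many tasks in a sequence of type $\omega$. Each adds finitely many pairs of distinct, previously unmatched elements. All the choices are possible by $(\dagger)$.

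\emph{Task 1, for each $a\in\B$.} If $a$ is unmatched, then $a\neq0$. Match it with $-e$, for a suitable thin $e\subseteq a$. This pair is admissible.

\emph{Task 2, for each $S\in\Sf$ and each $b$ covering $dS$.} For $i=0,1$ in turn, remove a thin set from $b\cup H_i$ to obtain an unmatched element $a_i$. It covers $dS$, and so $a_i\cap(S\times C)\neq0$. Remove a thin set from this intersection to obtain an element $f_i$ with $-f_i$ unmatched, and match $a_i$ with $-f_i$. The union of the pair is $1$. The element $a_i$ misses no member of $\Sf$, since $(a_i)^i=X$. If $-f_i$ misses $T\in\Sf$, then $T\subseteq S$, so $dT\subseteq dS$ and $a_i$ covers $dT$. Hence the pair is admissible. We have also secured that
\begin{equation}\label{witness}
a_0\cap a_1\subseteq b,\quad\mbox{and the partners of $a_0$ and $a_1$ miss $S$.}
\end{equation}

\emph{Task 3, for each $q\in\B$ contained in $H_0$ or in $H_1$.} Use the thin sequence $e_n:=E_n\setminus E_{n+1}$, for $n\geq1$. Choose $n$, and then $m\neq n$, so that $-e_n$ and $-((q\setminus e_n)\sd e_m)$ are distinct and unmatched, and match them. Their complements are disjoint. Each complement has an empty section at $z_0$ or at $z_1$, so neither element misses a member of $\Sf$. Hence the pair is admissible. Do this a second time, with an index $n'\neq n$ in place of $n$.

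\medskip\noindent
{\bf The belief sets.} By Task 1 every element is eventually matched. Let $\neg a$ be the partner of $a$, and $\cons a:=-(a\cap\neg a)$. This makes $\B$ a BALFI. Let $h:\Fm\to\B$ be the homomorphism sending each variable $s$ to $\hat s$. Then $h(\alpha)=[\alpha]\times C$ for factual $\alpha$. For contingent $\alpha$,
$$h(\Box\alpha)=g_\alpha,\qquad h(\cons\alpha)=k_\alpha,\qquad h(\Box\cons\alpha)=j_\alpha,\qquad h(\neg\cons\alpha)=-j_\alpha.$$
So $h(\gamma)^0=h(\gamma)^1=E$ whenever $\gamma$ has extension $E$.

The map $h$ is onto. Its image contains $E_0=h(\Box p)$, hence every $E_{n+1}=-\neg E_n$, and hence every $e_n$ of Task 3. For $q$ as in that task, the image therefore contains $q\setminus e_n$ and $q\setminus e_{n'}$, whose union is $q$. Every element of $\B$ is the union of two such elements $q$.

Define $K_S:=\{\beta:h(\beta)\mbox{ covers }S\}$. This is the preimage of a filter, and so it is a belief set. Item (2) is immediate.

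For (1), the assignment $S\mapsto K_S$ turns unions into intersections, so it suffices to prove $D(K_S)=K_{dS}$ for $S\in\Sf$. If $\Box\beta\in K_S$, the partner of $h(\beta)$ misses $S$. By admissibility $h(\beta)$ covers $dS$. Thus $D(K_S)\subseteq K_{dS}$. Conversely, let $\beta\in K_{dS}$. Take $a_0,a_1$ as in (\ref{witness}) for $b=h(\beta)$, and choose $\alpha_i$ with $h(\alpha_i)=a_i$. Both $\alpha_i$ are strongly accepted in $K_S$. So is $(\alpha_0\land\alpha_1)\to\beta$, because its value is $1$ and $-\neg1=1$. Hence $\beta\in D(K_S)$.

For (3), note that $\sneg\gamma\in K_T$ iff $T\cap E=\emptyset$. By (1), $K_S*\gamma=K_{S'}+\gamma$. Finally, $h(\gamma\to\beta)$ covers $S'$ iff $h(\beta)$ covers $S'\cap E$, so $K_{S'}+\gamma=K_{S'\cap E}$.
\end{proof}

In the applications, $d$ will be given by \emph{rules} $P\Rightarrow Q$ between sets of worlds: $dS$ is the union of $S$ with the conclusions $Q$ of all rules whose premise $P$ is contained in $S$. Such a map is monotonic. A \emph{copy} of a set $Z$ of valuations is a set of new worlds labelled bijectively by $Z$.

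\section{Iterated belief change over \rcbr: Representation theorems}\label{sec:rep}

In this section equivalent factual sentences are identified. Letters $\sigma,\rho$ denote \emph{histories}, that is, finite sequences of inputs. Given a belief set $K$ and one of our operations, $K_\sigma$ is the result of applying that operation to $K$ along $\sigma$.

\subsection{Intrinsic and internal revision}

Let $V$ be finite, and let $W$ be the set of classical valuations. Here the inputs are the satisfiable factual sentences, identified with the non-empty subsets of $W$.

\begin{definition}
A {\em belief policy} assigns a non-empty set $B(\sigma)\subseteq W$ to each history. A belief set $K$ {\em realizes} $B$ under an operation if, for every $\sigma$, the factual members of $K_\sigma$ are the factual sentences true throughout $B(\sigma)$. Write $\sigma\approx\sigma'$ if $B(\sigma\rho)=B(\sigma'\rho)$ for all $\rho$. The policy is {\em regular} if it satisfies:
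\begin{description}\setlength\itemsep{0em}
\item[(success)] $B(\sigma A)\subseteq A$.
\item[(expansion)] If $B(\sigma)\cap A\neq\emptyset$, then $B(\sigma A)=B(\sigma)\cap A$.
\item[(redundancy)] If $B(\sigma)\subseteq A$, then $\sigma A\approx\sigma$.
\item[(conjunction)] If $B(\sigma A)\cap A'\neq\emptyset$, then $\sigma AA'\approx\sigma(A\cap A')$.
\end{description}
\end{definition}

The first two postulates come from AGM. \emph{Redundancy} says that hearing what is already believed has no effect, now or later. \emph{Conjunction} says that an input followed by an unsurprising one has the same effect as their conjunction. Redundancy is one of Lehmann's postulates \cite{lehmann}, and conjunction follows from two others.

\begin{lemma}\label{levels}
Let $B$ be regular. For every $\sigma$ there is a partition $L_0,\ldots,L_k$ of $W$, with $L_0=B(\sigma)$, having the following property. If $j$ is least with $A\cap L_j\neq\emptyset$, then $B(\sigma A)=A\cap L_j$ and $\sigma A\approx\sigma L_j(A\cap L_j)$.
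\end{lemma}
\begin{proof}
Put $R_j:=W\setminus\bigcup_{i<j}L_i$ and $L_j:=B(\sigma R_j)$, for as long as $R_j\neq\emptyset$. By success this gives a partition, and by expansion $L_0=B(\sigma)$. For $A$ and $j$ as stated we have $A\subseteq R_j$. Conjunction and expansion then give $B(\sigma A)=B(\sigma R_jA)=A\cap L_j$. In particular $B(\sigma L_j)=L_j$. Using redundancy once and conjunction twice,
$$\sigma A\approx\sigma A(A\cap L_j)\approx\sigma(A\cap L_j)\approx\sigma L_j(A\cap L_j).$$
\end{proof}

\begin{theorem}\label{main1}
Let $V$ be finite. For a belief policy $B$ the following are equivalent:\\
(i) $B$ is regular.\\
(ii) Some belief set realizes $B$ under $*$.\\
(iii) Some belief set $K$ realizes $B$ under $*_i$, with $\cons\alpha\in K_\sigma$ for every history $\sigma$ and every factual $\alpha$.
\end{theorem}

\begin{proof}
We begin with an observation:
\begin{equation}\label{same}
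\mbox{if $\cons\alpha\in K$, then $K*_i\alpha=K*\Box\alpha$.}
\end{equation}
Indeed, in that case $K*\Box\alpha\subseteq K+\Box\alpha=K+\alpha$, and (\ref{internal}) applies. We can therefore treat (ii) and (iii) together, writing $\bar\alpha$ for $\alpha$ in the first case and for $\Box\alpha$ in the second.

\medskip\noindent
{\bf (ii) or (iii) implies (i).} In both cases each $K_\sigma$ is non-trivial, contains $\alpha\leftrightarrow\bar\alpha$ for all factual $\alpha$, and satisfies $K_{\sigma\alpha}=K_\sigma*\bar\alpha$. Success is clear. If $\sneg\alpha\notin K_\sigma$, then $K_{\sigma\alpha}=K_\sigma+\alpha$. This gives expansion and redundancy.

For conjunction, suppose that $\sneg\alpha'\notin K_{\sigma\alpha}$, and put $\gamma:=\alpha\land\alpha'$. Let $\xi$ and $\eta$ be the ranks of $\sneg\bar\alpha$ and $\sneg\bar\gamma$ in $K_\sigma$. The set $K_{\sigma\alpha\alpha'}=(K_\sigma)^\xi+\bar\alpha+\alpha'$ is non-trivial and contains $\bar\gamma$, so $\eta\leq\xi$. The set $K_{\sigma\gamma}=(K_\sigma)^\eta+\bar\gamma$ is non-trivial and contains $\bar\alpha$ and $\alpha'$, so $\xi\leq\eta$. Each set thus contains the generators of the other. They are equal, and so they have the same future.

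\medskip\noindent
{\bf (i) implies (ii) and (iii).} Since $D$ is monotonic, an expansion can never lower a rank. The policy, however, may reorder the disbelieved valuations arbitrarily after an expansion. We reconcile these facts by delaying the retraction of stronger beliefs. Put $N:=|W|$ and, for non-empty $U\subseteq W$,
$$\tau(U):=N\cdot(N+1-|U|).$$
Then $\tau(U)\geq N$, and $\tau(U')\geq\tau(U)+N$ whenever $U'\subsetneq U$.

For each history $\sigma$ take a copy of $B(\sigma)$, called the \emph{cluster} of $\sigma$. For $\emptyset\neq U\subseteq B(\sigma)$, let $\langle\sigma,U\rangle$ be the part of this cluster labelled by $U$. Let $L_0,\ldots,L_k$ be the partition that Lemma~\ref{levels} gives for the history $\sigma U$. Then $L_0=U$ and $k<N$. For $1\leq j\leq k$ put $\sigma_j:=\sigma UL_j$, so that $B(\sigma_j)=L_j$.

For each such pair $\sigma,U$ add \emph{delay blocks} $Y_i=Y_i(\sigma,U)$, for $1\leq i\leq\tau(U)+k$, with the rules
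$$\langle\sigma,U\rangle\Rightarrow Y_1,\qquad Y_i\Rightarrow Y_{i+1},\qquad Y_{\tau(U)+j}\Rightarrow\langle\sigma_j,L_j\rangle\quad(1\leq j\leq k).$$
Let $\Sf$ consist of the iterates of the sets $\langle\sigma,U\rangle$, and let $u(\alpha):=\emptyset$. The remaining data depend on the case.
\begin{itemize}\setlength\itemsep{0em}
\item For (ii), every $Y_i$ is a copy of $U$, and $t(\alpha):=\emptyset$.
\item For (iii), $Y_i$ is a copy of $U$ if $i\leq\tau(U)$, and $Y_{\tau(U)+j}$ is a copy of $L_j$. The set $t(\alpha)$ consists of the cluster worlds in $[\alpha]$.
\end{itemize}
Every valuation labels some world. Conditions (F1) and (F2) hold trivially when $Q=\emptyset$, so only $Q=t(\alpha)$ in case (iii) needs checking. If $S\subseteq t(\alpha)$, then $S$ contains no delay block, so $S=\langle\sigma,U\rangle$. All labels in $dS$ then lie in $U$, which gives (F1). A cluster world is added to $S$ only when $S$ already contains a world with the same label, which gives (F2). So we have a frame, and Theorem~\ref{real} applies.

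Consider the iterates of $\langle\sigma,U\rangle$. For each non-empty $U'\subseteq U$, the block $Y_i(\sigma,U')$ enters at stage $i$. Hence the cluster of $\sigma_j$ enters at stage
$$n_j:=\tau(U)+j+1\leq\tau(U)+N.$$
Every other new cluster enters after stage $\tau(U)+N$. For either it is released by some $U'\subsetneq U$, after stage $\tau(U')$, or it enters more than $N$ stages after another new cluster. So at stage $n_j$ the cluster worlds present are those of $\langle\sigma,U\rangle$ and of $\sigma_1,\ldots,\sigma_j$. The delay blocks present are those of subsets of $\langle\sigma,U\rangle$ and of the clusters of $\sigma_1,\ldots,\sigma_{j-1}$. In case (ii) their labels lie in $L_0\cup\cdots\cup L_{j-1}$.

Now let $\alpha$ be an input with set of models $A$, and let $j$ be least with $A\cap L_j\neq\emptyset$. By the preceding paragraph and Theorem~\ref{real}(3),
$$K_{\langle\sigma,U\rangle}*\bar\alpha=
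\begin{cases}
K_{\langle\sigma,\,U\cap A\rangle}&\mbox{if }j=0,\\
K_{\langle\sigma_j,\,A\cap L_j\rangle}&\mbox{if }j>0.
\end{cases}$$
(For a tautology $\alpha$ this holds because $\bar\alpha$ is a theorem.) In the first case $\sigma UA\approx\sigma(U\cap A)$, by conjunction. In the second $\sigma UA\approx\sigma_j(A\cap L_j)$, by Lemma~\ref{levels}.

Start from $K_{\langle\varepsilon,B(\varepsilon)\rangle}$, where $\varepsilon$ is the empty history. By redundancy and induction, each history $\rho$ leads to a belief set $K_{\langle\sigma,U\rangle}$ with $\rho\approx\sigma U$. Its factual members are those true throughout $U=B(\sigma U)=B(\rho)$. This proves (ii). In case (iii), every cluster world lies in every $c(\alpha)$. So all these belief sets contain $\cons\alpha$ for contingent $\alpha$, while for the other factual $\alpha$ the sentence $\cons\alpha$ is a theorem. By (\ref{same}), the steps are internal revisions.
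\end{proof}

\subsection{Bold revision and renewal}

Many well-known policies are not regular. Lexicographic revision, for instance, changes the ordering even when the input is already believed. Such policies appear once $\cons$ is allowed in the input. Now $V$ may be finite or denumerable, and the inputs are the contingent sentences.

\begin{definition}
A {\em factual entrenchment} is an entrenchment on the factual sentences, for a consistent classical theory, whose strict part is well-founded. An {\em entrenchment policy} assigns a factual entrenchment $\leq_\sigma$ to each history $\sigma$. A belief set $K$ {\em realizes} it under an operation if every $K_\sigma$ is non-trivial and the restriction of $\leq_{K_\sigma}$ to factual sentences is $\leq_\sigma$. We consider two postulates:
\begin{description}\setlength\itemsep{0em}
\item[(success)] $\bot<_{\sigma\alpha}\alpha$, that is, $\alpha$ is believed after $\sigma\alpha$.
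\item[(idempotence)] ${\leq_{\sigma\alpha\alpha\rho}}={\leq_{\sigma\alpha\rho}}$.
\end{description}
\end{definition}

When $V$ is finite, factual entrenchments correspond to the total preorders on valuations. Hence any syntax-independent operator on epistemic states in the sense of \cite{dp}, together with an initial state, determines an entrenchment policy.

\begin{theorem}\label{main2}
Let $V$ be finite or denumerable.\\
(1) An entrenchment policy is realized by some belief set under bold revision iff it satisfies success and idempotence.\\
(2) Every entrenchment policy is realized by some belief set under renewal.
\end{theorem}

\begin{proof}
For contingent $\alpha$, the sentence $\Box\alpha$ is satisfiable in the two-element BALFI. So $K*\Box\alpha$ is non-trivial. It contains $\alpha$ and $\Box\alpha$, and a second revision by $\Box\alpha$ leaves it unchanged. This proves necessity in (1).

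One construction serves for both remaining claims. For (1), let $\mathcal H$ be the set of histories without immediate repetitions. For (2), let $\mathcal H$ be the set of all histories.

\medskip\noindent
{\bf The frame.} Fix $\sigma\in\mathcal H$. Number the $\leq_\sigma$-classes of non-tautologies increasingly by the ordinals $\eta<\lambda$, where $\lambda$ is countable. The factual sentences lying strictly above class $\eta$ form a consistent classical theory $T_\eta$. For each factual sentence outside $T_\eta$, choose a model of $T_\eta$ that falsifies it. This gives a countable non-empty set $Z_\eta$ of valuations whose theory is $T_\eta$.

The \emph{blocks} of $\sigma$ are two copies $X_{\sigma,0}$ and $X_{\sigma,1}$ of $Z_0$, and a copy $X_{\sigma,2+\eta}$ of $Z_\eta$ for each $\eta<\lambda$. The rules are
$$X_{\sigma,0}\Rightarrow X_{\sigma,1},\qquad
\bigcup_{1\leq\zeta<\xi}X_{\sigma,\zeta}\Rightarrow X_{\sigma,\xi}\quad(2\leq\xi<2+\lambda),$$
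$$\bigcup_{1\leq\zeta<2+\lambda}X_{\sigma,\zeta}\Rightarrow X_{\sigma\alpha,0}\quad(\sigma\alpha\in\mathcal H).$$
Let $\Sf$ consist of the iterates of the blocks $X_{\sigma,0}$ and $X_{\sigma,1}$. Starting from either block, the iteration adds the later blocks of $\sigma$ one at a time. When all are present, the next step adds exactly the blocks $X_{\sigma\alpha,0}$. With unions ranging over the histories $\sigma\in\mathcal H$ that end in $\alpha$, put
$$t(\alpha):=[\alpha]\cap\bigcup_\sigma(X_{\sigma,0}\cup X_{\sigma,1}),\qquad u(\alpha):=\bigcup_\sigma X_{\sigma,0}.$$
Then $t(\alpha)\subseteq[\alpha]$ and $u(\alpha)\subseteq c(\alpha)$.

We check (F1) and (F2). For each $\sigma$, every factual non-tautology is false somewhere in a block of $\sigma$ of index at least $2$. Such blocks are disjoint from all the sets $t(\alpha)$ and $u(\alpha)$. So if $S$ contains all these blocks of some history, then it meets $[\alpha]$ and $c(\alpha)$, and it is contained in neither $t(\alpha)$ nor $u(\alpha)$. Both conditions then hold vacuously.

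Any other $S\in\Sf$ is a union of consecutive blocks of one history $\sigma$, starting at index $0$ or $1$, and $dS$ adds the next block of $\sigma$. There are four things to verify.
\begin{itemize}\setlength\itemsep{0em}
\item If $S\subseteq t(\alpha)$, then $\alpha$ is true throughout $Z_0$, and $dS$ uses only the blocks $0,1,2$. These are copies of $Z_0$, so $dS\subseteq[\alpha]$.
\item If $S\cap[\alpha]=\emptyset$, then $\alpha$ is false throughout $Z_0$. So no block of $\sigma$ meets $t(\alpha)$.
\item If $S\subseteq u(\alpha)$, then $S=X_{\sigma,0}$ and $\sigma$ ends in $\alpha$. So $dS=X_{\sigma,0}\cup X_{\sigma,1}\subseteq c(\alpha)$.
\item If $S\cap c(\alpha)=\emptyset$, then $S\cap u(\alpha)=\emptyset$. The added block has positive index, so $dS\cap u(\alpha)=\emptyset$.
\end{itemize}
Thus Theorem~\ref{real} applies. Write $K(\sigma,i)$ for the belief set it assigns to $X_{\sigma,i}$.

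\medskip\noindent
{\bf The entrenchments.} A factual sentence of class $\eta$ is true throughout $Z_\zeta$ iff $\zeta<\eta$. By Theorem~\ref{real}(1) and (2), its rank in $K(\sigma,0)$ is $0$ if $\eta=0$. Otherwise its rank is the stage at which $X_{\sigma,2+\eta}$ enters. These stages are countable, positive and strictly increasing in $\eta$, while tautologies have rank $\omega_1+1$. So $K(\sigma,0)$ is non-trivial, and its intrinsic entrenchment restricts to $\leq_\sigma$.

\medskip\noindent
{\bf Bold revision.} If $\sigma$ ends in $\alpha$, then $X_{\sigma,0}\subseteq t(\alpha)$ by success. So revision by $\Box\alpha$ leaves $K(\sigma,0)$ unchanged. Otherwise no block of $\sigma$ meets $t(\alpha)$. The first iterate that meets $t(\alpha)$ then does so in $X_{\sigma\alpha,0}\cap[\alpha]$, which is $X_{\sigma\alpha,0}$ by success. Hence $K(\sigma,0)*_b\alpha=K(\sigma\alpha,0)$. So each history $\rho$ leads from $K(\varepsilon,0)$ to $K(\sigma,0)$, where $\sigma$ is $\rho$ with immediate repetitions deleted. By idempotence ${\leq_\sigma}={\leq_\rho}$. This proves (1).

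\medskip\noindent
{\bf Renewal.} The extension of $\neg\cons\alpha$ is $X\setminus u(\alpha)$. Hence $K(\sigma,0)*\neg\cons\alpha=K(\sigma,i)$, where $i=1$ if $\sigma$ ends in $\alpha$ and $i=0$ otherwise. In either case no block of $\sigma$ of index at least $i$ meets $u(\alpha)$. So the first iterate of $X_{\sigma,i}$ that meets $u(\alpha)$ does so in $X_{\sigma\alpha,0}$. Therefore $K(\sigma,0)\odot\alpha=K(\sigma\alpha,0)$, which proves (2).
\end{proof}

The realizing belief sets are not claimed to be finitely generated. Over a finite language, however, one sentence suffices for any finite number of steps.

\begin{corollary}\label{sentence}
Let $V$ be finite and $n\in\mathbb N$. Each policy realized in Theorem~\ref{main1} or Theorem~\ref{main2} is realized in the same way, on all histories of length at most $n$, by a belief set of the form $Cn(\{\varphi\})$.
\end{corollary}
\begin{proof}
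Let $K$ be the belief set constructed in the relevant proof. Since $V$ is finite, every revision used there takes place at a finite stage, and every factual non-tautology has finite rank in every $K_\sigma$. There are finitely many factual sentences up to equivalence. So the required behaviour up to length $n$ follows from finitely many statements $\beta\in G(K)$ or $\beta\notin G(K)$, where each $G$ is a finite composite of $D$ and expansions.

Each such $G$ is monotonic and, by compactness, preserves directed unions. The set $K$ is the directed union of the sets $Cn(\{\varphi\})$ with $\varphi\in K$. So one of these sets satisfies all the positive statements. It satisfies the negative ones by monotonicity.
\end{proof}

\begin{remarks}
(1) The failure of $\cons\cons\alpha$ in \rcbr, established in \cite[Section~4]{cft}, is essential. Over \rcie, if $\alpha$ is strongly accepted in $K$ then so is $\cons\alpha$. Hence $D(D(K))=D(K)$, and the only possible ranks are $0$, $1$, $\omega_1$ and $\omega_1+1$. With two variables there are already factual entrenchments with five classes, so Theorem~\ref{main2} fails over \rcie.\\[1mm]
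(2) Over \rcbr\ with denumerable $V$, countable ranks are unbounded in $\omega_1$. Given a countable $\lambda>0$, take distinct variables $p_\eta$ for $\eta<\lambda$. The classical theories generated by the sets $\{p_\zeta:\eta<\zeta<\lambda\}$ determine a factual entrenchment in which the $p_\eta$ strictly increase. By Theorem~\ref{main2}(2), it is the restriction of some $\leq_K$.\\[1mm]
(3) Contradictions are essential in Theorem~\ref{main2}(1). Suppose that $p,q\in K$ and that no $K_\sigma$ contains a factual sentence together with its paraconsistent negation. Then bold revisions by $p$ and by $q$ are expansions, and so they commute. Lexicographic revisions by $p$ and by $q$ do not commute.
\end{remarks}

\section{Intrinsic entrenchment over finite bases}\label{sec:finite}

Even for $K=Cn(\{\varphi\})$, the definition of $D(K)$ ranges over all sentences. We show that only a few of them matter. For this we need a description of the Lindenbaum--Tarski algebra.

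Let $\F_0$ be the free Boolean algebra on $V$, with $0$ matched to $1$. At step $i\geq1$, choose an unmatched $x_i\in\F_{i-1}$. Obtain $\F_i$ by freely adjoining an element $y_i$ subject to $x_i\sqcup y_i=1$, and match $x_i$ with $y_i$. Sending $y_i$ to $1$ defines a retraction $\pi_i:\F_i\to\F_{i-1}$, so $\F_{i-1}$ is a subalgebra of $\F_i$. Sending $y_i$ to $-x_i\neq1$ defines another retraction, so $y_i\notin\F_{i-1}$. Any finite sequence of choices can be continued so that every element of $\F:=\bigcup_i\F_i$ is eventually matched. The matching then makes $\F$ a BALFI generated by $V$.

An assignment $f$ of values in a BALFI to the variables extends to $\F$ by $f(y_i):=\neg f(x_i)$. The extension preserves $\neg$, by the involution law. So $\F$ is the free BALFI on $V$, and by Theorem~\ref{compl} it is the Lindenbaum--Tarski algebra of \rcbr. We identify sentences with their values in $\F$, and belief sets with filters. Note that
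$$\Box x_i=-y_i,\qquad\Box y_i=-x_i.$$

Let $\Phi$ be a finite set of sentences. Go through its subformulas $\neg\psi$ and $\cons\psi$ in order of length, and choose the value of $\psi$ as the next $x_i$ whenever it is unmatched. This takes $m$ steps, where $m$ is at most the number of occurrences of $\neg$ and $\cons$ in $\Phi$. All members of $\Phi$ then have their values in $\F_m$. Put
$$M:=\{x_1,y_1,\ldots,x_m,y_m\},\qquad M(K):=\{a\in M:\Box a\in K\}.$$
Let $\pi:\F\to\F_m$ be the Boolean retraction sending $y_i$ to $1$ for all $i>m$. Call a filter $K$ \emph{local} if $\pi[K]\subseteq K$. Filters generated by an element of $\F_m$ are local. Locality is preserved by intersections and by expansions with elements of $\F_m$.

\begin{lemma}\label{local}
Let $K$ be local and non-trivial.\\
(1) $D(K)$ is local, and $D(K)\cap\F_m$ is the filter of $\F_m$ generated by $M(K)$.\\
(2) $K^{m+1}\cap\F_m=\{1\}$.
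\end{lemma}
\begin{proof}
(1) Suppose that $\Box a\in K$. Then $a\neq0$. Also $a\neq x_i$ for $i>m$, since otherwise $K$ would contain $\pi(-y_i)=0$. So $a\in M(K)$, or $a=1$, or $a=y_i$ with $i>m$. Thus $\pi$ sends every generator of $D(K)$ into $M(K)\cup\{1\}$, which is contained in $D(K)\cap\F_m$. Both claims follow.

(2) We first show that no non-empty $J\subseteq M$ satisfies
\begin{equation}\label{loop}
0\neq\textstyle\bigwedge J\leq\Box a\quad\mbox{for all }a\in J.
\end{equation}
Take a minimal such $J$, and the largest $i$ such that $J$ contains $x_i$ or $y_i$. Put $J':=J\setminus\{y_i\}\subseteq\F_{i-1}$ and $g:=\bigwedge J'$. Then $g=\pi_i(\bigwedge J)$ and $g\neq0$. If $x_i\in J$, applying $\pi_i$ to $\bigwedge J\leq-y_i$ gives $g=0$, which is impossible. So $y_i\in J$. Applying $\pi_i$ to $\bigwedge J\leq-x_i$ gives $g\leq-x_i\leq y_i$. Hence $\bigwedge J=g$, and $J'$ satisfies (\ref{loop}) as well. By minimality $J'=\emptyset$. Then $g=1$ and $x_i=0$, although $x_i$ was chosen unmatched. This is a contradiction.

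The sets $M(K^n)$ decrease with $n$. If $M(K^n)=M(K^{n+1})$, then by (1) this set satisfies (\ref{loop}), and so it is empty. Moreover $|M(K)|\leq m$, because $\Box x_i\sqcap\Box y_i=0$. Therefore $M(K^m)=\emptyset$, and (2) follows from (1).
\end{proof}

A \emph{script} is a finite sequence of instructions $+\alpha$, $\div\alpha$ and $*\alpha$, where the $\alpha$ are arbitrary sentences. Its \emph{result} is obtained by applying them in order to $Cn(\emptyset)$. Scripts cover all finite bases, and all finite sequences of the operations considered in this paper.

\begin{theorem}\label{finite}
(1) If the result $K$ of a script is non-trivial, then every non-theorem $\beta$ has finite rank in $K$. The rank is at most one more than the number of occurrences of $\neg$ and $\cons$ in the script and $\beta$ together.\\
(2) The problem whether a given sentence belongs to the result of a given script is in $\Delta^p_2=\mathrm{P}^{\mathrm{NP}}$. For denumerable $V$ it is $\Delta^p_2$-complete, even for scripts consisting of revisions only.
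\end{theorem}

\begin{proof}
Let $\Phi$ consist of $\beta$ and the inputs of the script. We claim that each belief set $K$ met along the script is local, and that $K\cap\F_m$ is a principal filter of $\F_m$. This is true at the start, and it is preserved by intersections and by expansions with elements of $\F_m$. Consider $K*\alpha$, with $\alpha\in\F_m$. If $K$ is trivial or $\alpha\equiv\bot$, the result is $Cn(\{\alpha\})$. Otherwise, by Lemma~\ref{local}, it is $K^n+\alpha$ for some $n\leq m+1$, and $K^n$ has both properties. This proves the claim, and (1) follows from Lemma~\ref{local}(2).

\medskip\noindent
{\bf Upper bound.} Represent the elements of $\F_i$ by Boolean circuits over $V\cup\{y_1,\ldots,y_i\}$. Then $a\leq b$ holds iff $a\to b$ is a classical consequence of the conditions $x_j\lor y_j$ for $j\leq i$. This takes one oracle query. Hence $M$ can be constructed with polynomially many queries. By Lemma~\ref{local}(1), a generator of $D(K)\cap\F_m$ is computed from one of $K\cap\F_m$ with $2m$ queries. Each instruction needs at most $m+1$ such rounds, and adds polynomially many gates. A last query decides membership of $\beta$.

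\medskip\noindent
{\bf Lower bound.} It is $\Delta^p_2$-hard to decide, for a satisfiable factual sentence $\theta(p_1,\ldots,p_n)$, whether its lexicographically greatest model $(a_1,\ldots,a_n)$ has $a_n=1$ \cite{krentel}. Write $\bot$ with the variable $p_1$, take new variables $q_1,\ldots,q_n$, and put
$$K_0:=Cn(\{\Box^n\theta\}),\qquad K_i:=\big((K_{i-1}+(q_i\to p_i))*q_i\big)+(p_i\to\Box^np_i).$$
This is a script of polynomial size. In the two-element BALFI, $\Box$ is the identity. We show by induction on $i$ that:
\begin{itemize}\setlength\itemsep{0em}
\item[(a)] $K_i$ contains $\Box^{n-i}\theta$, and contains $\Box^{n-i}p_j$ for each $j\leq i$ with $a_j=1$;
\item[(b)] $K_i\cap\F_m$ is true under every two-valued valuation that gives each $p_j$ the value $a_j$ and makes $q_1,\ldots,q_i$ true.
\end{itemize}
Both hold for $i=0$. If $a_i=1$, then by (b) the revision by $q_i$ is an expansion, and both are preserved.

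Suppose that $a_i=0$, and let $K':=K_{i-1}+(q_i\to p_i)$. By (a) and the maximality of the model, $\sneg p_i\in K'$, and so $\sneg q_i\in K'$. By (b), $K'\cap\F_m$ is true under a valuation that gives each $p_j$ the value $a_j$ and makes $q_i$ false. In particular $K'$ is non-trivial. The members of $M(K')$ belong to $K'\cap\F_m$, and they are values of formulas in the $p_j$ alone. By Lemma~\ref{local}(1), $D(K')\cap\F_m$ is therefore true whenever each $p_j$ has the value $a_j$, whatever the values of the $q_j$. Hence $\sneg q_i\notin D(K')$, and $K'*q_i=D(K')+q_i$. This gives (b). Since $\Box\gamma\in K'$ implies $\gamma\in D(K')$, it also gives (a).

It follows that $p_n\in K_n$ iff $a_n=1$. None of the expansions in the script produces the trivial set, so each can be replaced by a revision.
\end{proof}

Part (1) strengthens the observation in \cite[Section~5]{cft} that strong acceptance in \rcbr\ need not be permanent. A non-trivial finite base cannot protect any non-theorem through all rounds of retraction, however it nests $\neg$ and $\cons$. Part (2) places the problem at the same level as several classical methods of iterated revision \cite{liberatore}.

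\subsection{Applications, Connections and Examples}

Lemma~\ref{local} makes ranks easy to compute by hand. We illustrate this with a version of the anti-doping scenario of \cite{cft}, in which no ordering has to be supplied.

\begin{example}
Let $p$ say that an assay is reliable, $q$ that its result is positive, $r$ that the athlete took a contaminated supplement, and $s$ that there was a violation. Let $\theta:=(p\land q)\to s$ be the agency's rule, and let $\delta:=r\land\neg p$ be a report against the assay. Consider
$$K:=Cn(\{p,\ \Box q,\ \Box\delta,\ \Box\Box\theta\}).$$
This set is non-trivial, and it contains $s$ and $p\land\neg p$. Here $M$ consists of $p,q,\delta,\theta,\Box\theta$ and their paraconsistent negations. We find
$$M(K)=\{q,\delta,\theta,\Box\theta\},\qquad M(K^1)=\{\theta\},\qquad M(K^2)=\emptyset.$$
So $p$ and $s$ have rank $1$, $q$ and $\neg p$ have rank $2$, and $\theta$ has rank $3$. The consolidation $K\div(p\land\neg p)$ keeps the rule, the result and the report. It gives up the reliability of the assay and the finding of a violation.
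\end{example}

Natural revision \cite{boutilier}, lexicographic revision \cite{nayak} and restrained revision \cite{bm} are all successful and idempotent. By Theorem~\ref{main2}(1), on a finite language and for contingent inputs, each of them is bold revision from a suitable belief set. The agreement covers the whole factual entrenchment at every step, and not only the beliefs.

Improvement operators \cite{kpp} need be neither successful nor idempotent. By Theorem~\ref{main2}(2), the policies they determine are nevertheless realized by renewal. This confirms, in a precise form, the suggestion of \cite{cft} that changes in the strength of a belief can be expressed as revisions concerning its consistency. It also limits that suggestion. Since renewal realizes every entrenchment policy, the logic alone does not guarantee that renewing $\cons\alpha$ strengthens $\alpha$. Whether it does depends on the agent's other beliefs.

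\section{Conclusion}

The consistency operator of \rcbr\ determines an entrenchment for every belief set, and with it a single AGM revision that can be iterated. We have characterized the behaviour of this revision on factual sentences for three kinds of input. Plain inputs give exactly the regular belief policies, over a finite language. Strongly accepted inputs give exactly the successful and idempotent entrenchment policies. Renewal of consistency gives all entrenchment policies.

For paraconsistency, these results give nested consistency statements an epistemic role, and they separate \rcbr\ sharply from \rcie. For Belief Revision, they show that the distinction between belief sets and epistemic states depends on the underlying logic. Over \rcbr, a belief set in the original variables can encode both a well-founded entrenchment of the facts and the whole policy for changing it.

Two questions remain open. The first is to extend Theorem~\ref{main1} to denumerably many variables, where the delay function $\tau$ is no longer available. The second is to determine which axiomatic extensions of \rcbr\ still satisfy Theorem~\ref{main2}.

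\end{document}
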